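\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Val}{\mathrm{Val}}

\title{Three Quarters of the Maximin Share\\with Vanishing Incentive Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible goods are to be divided, without payments and with free disposal, among $n$ equally entitled, risk-neutral agents who have private nonnegative additive valuations. Babaioff and Frosh~\cite{BF} proved that mechanisms that are truthful in expectation (TIE) cannot guarantee more than $\frac9{10}$ of the maximin share (MMS) ex post, and they began a quantitative study of how this depends on multiplicative incentive slack. The best guarantee in the literature for large $n$, with or without vanishing slack, is $\frac16$~\cite{MTW}. It is proved through the truncated proportional share, a route that cannot give more than $\frac12+o(1)$. Is one half also a limit imposed by incentives?

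We show that it is not, once a vanishing slack is allowed. There is an absolute constant $c>0$ such that, for all sufficiently large $n$ and any number of goods, some mechanism gives every agent $\frac34-n^{-c}$ of her MMS in every realized allocation and has incentive slack $n^{-c}$. That is, against every fixed profile of opposing reports, truthful reporting yields at least $1-n^{-c}$ times the expected utility of any misreport. Every agent also receives $1-n^{-c}$ of her proportional share in expectation. We further show that, for $n\ge3$, no mechanism whose marginal probabilities depend only on rankings can exceed $\frac12$. Our mechanism is not exactly TIE, and we make no claim about its running time.
\end{abstract}

\section{Introduction}
We consider $n$ agents with equal entitlements and nonnegative additive valuations over indivisible goods. The valuations are private, and money cannot be used. We ask how much value a mechanism can promise every agent, in every outcome, while leaving her almost nothing to gain from a lie.

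\paragraph{The maximin share benchmark.}
An agent's \emph{maximin share} (MMS) is the largest number $t$ such that she can split the goods into $n$ bundles, each worth at least $t$ to her~\cite{Budish}. The agents cannot always receive their full shares simultaneously~\cite{KPW}. They can always receive $\frac34$ of them~\cite{Ghodsi}, and even $\frac79$~\cite{HZ}. As $n$ grows, the best factor tends to one~\cite{FG,Lin}.

\paragraph{Private valuations and incentives.}
Much less is achievable by known truthful mechanisms. A deterministic truthful mechanism that allocates all goods has no constant guarantee, even for two agents~\cite{ABCM}. For randomized mechanisms that are \emph{truthful in expectation} (TIE), the ex-post guarantee has risen from $\frac1n$~\cite{BT} to $\Theta(\frac1{\log n})$~\cite{BFM} and then to $\frac16$~\cite{MTW}.

Babaioff and Frosh~\cite{BF} showed that some loss is unavoidable. The optimal TIE factor is $\frac23$ for two agents and at most $\frac9{10}$ for every $n\ge3$. They also studied \emph{incentive slack} $\delta$, under which truthful reporting need only secure a $1-\delta$ fraction of the best expected utility. For two agents, every fixed factor above $\frac23$ requires slack bounded away from zero. For $n\ge3$ agents, every fixed factor above $\frac9{10}$ requires slack $\Omega(\frac1n)$.

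\paragraph{The remaining gap.}
Existing methods stop at one half for two separate reasons. First, the guarantees of~\cite{BFM,MTW} are proved for the \emph{truncated proportional share} (TPS), of which no algorithm can guarantee more than $\frac n{2n-1}$~\cite{BEF}. Second, the TIE mechanisms above have marginal probabilities that depend only on the agents' rankings, and Proposition~\ref{prop:ordinal} bounds all such mechanisms by $\frac12$.

Above one half a new difficulty appears. If all agents value $2n$ goods nearly equally, each needs two of them, so nothing can be wasted or withheld. The mechanism must nevertheless serve a single agent with entirely different values, without tempting the others to imitate her.
\begin{quote}
\emph{Can a mechanism guarantee substantially more than half of the MMS while making the gain from manipulation vanish?}
\end{quote}

\subsection{Our Results}
\paragraph{Three quarters with vanishing slack.}
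For all sufficiently large $n$, we construct a mechanism with ex-post guarantee $\frac34-n^{-c}$ and incentive slack $n^{-c}$, where $c>0$ is an absolute constant (Theorem~\ref{thm:main}). It allows free disposal and is nearly proportional ex ante. The guarantees hold at every additive profile. There is no prior, no public ranking, and no bound on the number of goods or on the ratios between their values.

Thus many agents make the problem strictly easier. Factors between $\frac23$ and $\frac34$ require constant slack for two agents~\cite{BF}, but only vanishing slack as $n$ grows. The theorem also constrains future impossibility proofs: for a fixed factor below $\frac34$, no argument can force a constant relative gain from misreporting for all large $n$.

\paragraph{Cardinal marginals are necessary.}
For $n\ge3$, a mechanism whose marginal probabilities depend only on rankings cannot guarantee more than $\frac12$-MMS, whatever its incentives (Proposition~\ref{prop:ordinal}).

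\paragraph{What is not proved.}
Our slack is positive, and our bound on it is much larger than $\frac1n$. Whether the same factor is possible under exact TIE remains open, as does the optimality of $\frac34$. We do not optimize $c$, which is very small, and we do not analyze running time.

\subsection{Proof Approach}
Multiplicative slack is sensitive to a single enormous good: changing its probability from $\frac1n$ to $\frac2n$ may double an agent's utility. We remove this difficulty by first letting a small random set of agents pick one good each. Afterwards, errors that are small compared with an agent's best remaining good are harmless.

We then prove a dichotomy. Either the agents can be served fractionally with some capacity to spare, or almost all of them agree on a \emph{frame}. A frame is a system of prices, in $\{0,\frac12,1\}$ or in $\{0,\frac13,\frac23,1\}$, under which a typical agent needs a bundle of price one.

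With spare capacity, we give every agent every good with probability close to $\frac1n$. With a frame, we offer every agent one random bundle of price one and many random cheaper bundles, and she takes the best. A typical agent almost never wants a cheaper bundle. The key point is the converse: an agent who rarely finds a cheaper bundle fair must herself be typical, unless she can be served by goods of price zero. A small random pool of typical agents absorbs all remaining irregularities.

\subsection{Additional Related Work}
\paragraph{Approximate incentives.}
Babaioff, Feige, and Manaker Morag~\cite{BFM} obtain $\Omega(\frac1{\log\log n})$-MMS with slack $n^{-\log n}$, which is far smaller than ours. Budish's mechanism~\cite{Budish} is strategyproof in the large, a notion developed in~\cite{AB}. That notion fixes a finite set of types and averages over the opponents' reports. Here the goods may vary with $n$, and the incentive bound holds at each profile separately.

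\paragraph{Many agents without incentives.}
Lin et al.~\cite{Lin} also separate instances with large and small slack, and they treat the latter through duality. Feige and Grinberg~\cite{FG} modify the partition of one representative agent to serve the others. Our dichotomy and frames are in the same spirit. Ezra and Garbuz~\cite{EG} give ex-ante proportional lotteries with slightly relaxed share guarantees. These works do not address incentives.

\paragraph{Construction credit.}
Fixing truthful marginals and then implementing them fairly is the template of~\cite{BT,BFM,MTW}. Our basic bundle for half frames is a version of the top-set rule of~\cite{MTW}; see also~\cite{FWVP}. The pool uses the picking-sequence reduction of Bouveret and Lema\^itre~\cite{BL}. Learning a common parameter from sampled reports is familiar from random sampling auctions~\cite{GHKSW}. Proposition~\ref{prop:ordinal} is the many-agent counterpart of the $\frac23$ bound in~\cite[Proposition 4]{BFM}.

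\subsection{Organization}
Section~\ref{sec:model} states the results. Section~\ref{sec:reduction} reduces multiplicative slack to an additive error. Section~\ref{sec:dichotomy} proves the dichotomy, and Sections~\ref{sec:spare} and~\ref{sec:frame} treat its two cases. Section~\ref{sec:mechanism} assembles the mechanism. Section~\ref{sec:ordinal} proves the bound for ordinal marginals.

\section{Model and statement of results}\label{sec:model}
Let $G$ be a finite set of goods. Each of $n$ risk-neutral agents has a nonnegative additive valuation and may report any such valuation. By adding dummy goods of value zero, we assume $|G|\ge n$. Ties between goods are broken in a fixed order. The MMS of a valuation $v$ is
\[
\mu_v=\max_{(X_1,\dots,X_n)}\min_j v(X_j),
\]
where the maximum is over partitions of $G$.

\paragraph{Mechanisms and incentive slack.}
A mechanism maps reports to a lottery over allocations, which may leave goods unassigned. Agent $i$'s \emph{marginal vector} $x_i\in[0,1]^G$ lists her probabilities of receiving the goods, so her expected utility is $v_i\cdot x_i$. As in~\cite{BF}, the mechanism has \emph{slack} $\delta$ if
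\[
v_i\cdot x_i(v_i,v_{-i})\ \ge\ (1-\delta)\,v_i\cdot x_i(v_i',v_{-i})
\qquad\text{for all } i,\ v_i,\ v_i',\ v_{-i}.
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. For every sufficiently large $n$ and every finite set of goods, there is a randomized mechanism for $n$ agents with nonnegative additive valuations, without payments and with free disposal, such that:
\begin{enumerate}
\item[(a)] every realized allocation gives each truthful agent $i$ value at least $(\frac34-n^{-c})\mu_{v_i}$;
\item[(b)] the incentive slack is at most $n^{-c}$;
\item[(c)] each truthful agent $i$ has expected value at least $(1-n^{-c})\,v_i(G)/n$.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:ordinal}
Let $n\ge3$. If the marginal vectors of a mechanism on $2n$ goods depend only on the reported rankings, then it does not guarantee more than $\frac12$-MMS ex post.
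\end{proposition}

\begin{center}\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\toprule
Agents&Incentive slack&Ex-post MMS factor&Source\\\midrule
All $n$&$0$&$\frac16$ is achievable&\cite{MTW}\\
All $n$&$n^{-\log n}$&$\Omega(\frac1{\log\log n})$ is achievable&\cite{BFM}\\
Sufficiently large $n$&$n^{-c}$&$\frac34-n^{-c}$ is achievable&Theorem~\ref{thm:main}\\\midrule
$n=2$&Tending to $0$&At most $\frac23+o(1)$&\cite{BF}\\
$n\to\infty$&$o(\frac1n)$&At most $\frac9{10}+o(1)$&\cite{BF}\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Known facts.}
We use three results about fair allocation.
\begin{itemize}
\item[(F1)] Every additive instance has a $\frac34$-MMS allocation~\cite{Ghodsi}.
\item[(F2)] Removing one agent and one good does not decrease the MMS of any other agent~\cite{BL}.
\item[(F3)] Let $u_1,\dots,u_n$ be additive valuations, and let $x_1,\dots,x_n\ge0$ satisfy $\sum_i x_i\le\one_G$. Some lottery with these marginals always gives each agent $i$, for every $s$, at least $\lfloor x_i(\{g:u_i(g)\ge s\})\rfloor$ goods of $u_i$-value at least $s$~\cite{BCKM}.
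\end{itemize}
In (F3), agent $i$ therefore always receives $u_i$-value at least $\phi_i(x_i)$, where
\[
\phi_i(x)=\int_0^\infty\big\lfloor x(\{g:u_i(g)\ge s\})\big\rfloor\,ds .
\]
The function $\phi_i$ is monotone, superadditive, and upper semicontinuous. A unit of mass on goods worth at least $a$ has $\phi_i\ge a$. Also, for every $a\ge0$,
\begin{equation}\label{eq:phi}
\phi_i(x)\ \ge\ \sum_g x_g\min\{u_i(g),a\}-a .
\end{equation}

\section{From additive error to multiplicative slack}\label{sec:reduction}
Define
\[
b(v)=\mu_v+\max_g v(g).
\]
Adding the goods one at a time to a currently poorest bundle shows that $v(G)/n\le b(v)$. Sections~\ref{sec:dichotomy}--\ref{sec:mechanism} prove the following statement.

\begin{theorem}\label{thm:additive}
There is an absolute constant $K_0$ such that, whenever $1/\varepsilon$ is a sufficiently large integer and $n\ge\varepsilon^{-K_0}$, some mechanism with free disposal is $(\frac34-4\varepsilon)$-MMS ex post and satisfies
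\[
v_i\cdot x_i(v_i,v_{-i})\ \ge\ \max\Big\{v_i\cdot x_i(v_i',v_{-i}),\ \frac{v_i(G)}n\Big\}-\varepsilon^2b(v_i)
\]
for all $i$ and all nonnegative additive $v_i,v_i',v_{-i}$.
\end{theorem}

We now deduce Theorem~\ref{thm:main}. Assume $n\ge2\varepsilon^{-K_0}$, where we may take $K_0\ge4$.

\paragraph{The mechanism.}
Order the agents uniformly at random, and mark each independently with probability $\varepsilon$. At her turn, a marked agent takes her best remaining good and leaves if, according to her report, it is worth at least her original MMS. Otherwise she stays. If at least $n/2$ agents stay, apply Theorem~\ref{thm:additive} to them and the remaining goods. If fewer stay, apply (F1). By (F2), the result is $(\frac34-4\varepsilon)$-MMS.

\paragraph{Step 1: compare all reports with one quantity.}
Fix an agent with true valuation $v$ and fix the other reports. The order and the other agents' marks determine the following quantities.
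\begin{itemize}
\item $t$ is her value for the best good remaining at her turn.
\item $\mu'$ and $b'$ are her values of $\mu_v$ and $b(v)$ in the instance that remains if she stays.
\item $V$ and $V'$ are her expected utilities in that instance under truthful reporting and under a given misreport.
\end{itemize}
We have $V\ge\mu'/2\ge\mu_v/2$ and $b'\le2V+t$. Hence
\begin{equation}\label{eq:absorb}
\varepsilon^2b'\le\varepsilon(\varepsilon t+V).
\end{equation}
Put $W=\E[\varepsilon t+V]$. If she is marked and truthful, she gets at least $t-\mu_v$. Her truthful utility therefore satisfies
\[
U\ \ge\ \E[\varepsilon(t-\mu_v)+(1-\varepsilon)V]\ \ge\ (1-3\varepsilon)W .
\]
Fewer than $n/2$ agents stay with probability $e^{-\Omega(n)}$. By Theorem~\ref{thm:additive} and~\eqref{eq:absorb}, her utility from the misreport satisfies
\[
U'\ \le\ \E[\varepsilon t+V']\ \le\ (1+\varepsilon)W+e^{-\Omega(n)}v(G).
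\]

\paragraph{Step 2: bound $W$ from below.}
Let $d$ be the number of other marked agents. With probability at least $1-\varepsilon$, we have $d+1\le(1+\varepsilon)\varepsilon n$. Condition on such a set of marks, and let $T$ be her value for her $d+1$ best goods.

The number of marked agents preceding her is uniform on $\{0,\dots,d\}$. Thus $\E[t]\ge T/(d+1)$, and $\E[\varepsilon t]\ge T/((1+\varepsilon)n)$. Theorem~\ref{thm:additive} also gives $V+\varepsilon^2b'\ge(v(G)-T)/n$. Adding these bounds and using~\eqref{eq:absorb} yields
\[
W\ \ge\ \frac{1-\varepsilon}{(1+\varepsilon)^2}\cdot\frac{v(G)}n\ \ge\ (1-3\varepsilon)\frac{v(G)}n .
\]
Consequently $U\ge(1-6\varepsilon)v(G)/n$. Moreover $U'\le(1+2\varepsilon)W$, so $U\ge(1-5\varepsilon)U'$. Taking $1/\varepsilon=\lfloor(n/2)^{1/K_0}\rfloor$ proves Theorem~\ref{thm:main} with $c=1/(2K_0)$.\hfill$\square$

\section{Every profile has spare capacity or a common frame}\label{sec:dichotomy}
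\paragraph{Parameters.}
From now on, $O(\cdot)$ hides factors bounded by a fixed polynomial in $1/\varepsilon$. These factors do not depend on the parameters defined next. Let $K$ be a sufficiently large absolute integer, and set
\[
\alpha=\tfrac34-\varepsilon,\qquad
\kappa=\varepsilon^K,\qquad
M=\kappa^{-3},\qquad
\eta=\kappa^{16^5},\qquad
\zeta=\eta^2,\qquad
\sigma=\zeta^2 .
\]
The choice of $K$ makes every quantity written as $O(\kappa)$ smaller than $\varepsilon^2$. We assume $n\ge\sigma^{-20}$, which determines $K_0$.

\paragraph{Working valuations.}
Fix a profile of reports $v_1,\dots,v_n$. If $\mu_{v_i}>0$, let $u_i(g)=\min\{v_i(g)/\mu_{v_i},1\}$. Otherwise let $u_i$ be $1$ on agent $i$'s $n$ best goods and $0$ elsewhere. In both cases,
\begin{equation}\label{eq:working}
\mu_{v_i}u_i\ \le\ v_i\ \le\ b(v_i)\,u_i .
\end{equation}
Unless stated otherwise, values refer to $u_i$. Fix a partition $\Pi_i$ of $G$ into $n$ bundles of value at least $1$, depending only on $v_i$.

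Call a good \emph{small} for $i$ if its value is below $\frac14$. Classify each bundle of $\Pi_i$ by the first rule that applies.
\begin{itemize}
\item If its best good is worth at least $\alpha$, that good is a \emph{single}.
\item If its two best goods are worth at least $\frac12-\varepsilon$ and $\frac14$, they form a \emph{pair}.
\item If its three best goods are each worth at least $\frac14$, they form a \emph{triple}.
\item Otherwise the bundle is \emph{loose}. Its small goods then have total value at least $2\varepsilon$.
\end{itemize}
The \emph{type} of a bundle records this classification and the values of its three best non-small goods (all of them, if there are fewer), rounded down to multiples of $\varepsilon/8$. There are $O(1)$ types.

The \emph{average vector} of a type with $t$ bundles is $\frac1t$ on their union and $0$ elsewhere. It satisfies $\phi_i\ge\alpha$, even if its entries on small goods are multiplied by $1-\varepsilon/2$. Indeed, each recorded good contributes one unit of mass of at least the recorded value. Three recorded goods give $\frac34$. With fewer, superadditivity and~\eqref{eq:phi} give at least $1-\frac\varepsilon4-\frac\varepsilon2-\frac14$.

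\paragraph{Spare capacity.}
Let $F_i$ be the compact set of nonnegative vectors $x$ with $\phi_i(x)\ge\alpha$ and all entries at most $1/(\sigma^2n)$. The profile has \emph{spare capacity} if there are $x_i\in\operatorname{conv}F_i$ with
\[
\sum_ix_i\le(1-\sigma)\one_G .
\]

\paragraph{Frames.}
A \emph{frame} consists of $p$ singletons, $q$ pairs, and $r$ triples of goods, all disjoint, with
\[
(1-\eta)n\ \le\ n_0:=p+q+r\ \le\ n .
\]
Let $P$ contain the goods in singletons, let $H$ contain those in pairs and triples, and let $Z=G\setminus(P\cup H)$. Goods in $P$ have \emph{price} $1$, and goods in $Z$ have price $0$. There are two kinds of frames.
\begin{itemize}
\item In a \emph{half frame}, $r=0$ and every good in $H$ has price $\frac12$.
\item In a \emph{third frame}, a set $L$ contains one good from each pair, and $S=H\setminus L$. Goods in $L$ have price $\frac23$, and goods in $S$ have price $\frac13$.
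\end{itemize}
The total price is $n_0$ in both cases. Agent $i$ is \emph{$\beta$-typical} for a frame if:
\begin{itemize}
\item[(T1)] $u_i(Z)\le\beta n$;
\item[(T2)] at most $\beta n$ goods of $H$ are worth at least $\alpha$ to her;
\item[(T3)] in a third frame, at most $\beta n$ goods of $S$ are worth at least $\alpha/2$ to her.
\end{itemize}
Each agent \emph{proposes} up to two frames. Her third frame consists of her singles, pairs, and triples, with the better good of each pair in $L$. Her half frame consists of her singles and pairs. A proposal is omitted if it has fewer than $(1-\eta)n$ members.

\begin{lemma}\label{lem:dichotomy}
If the profile has no spare capacity, then at least $n/2$ agents each propose a frame for which all but at most $\eta n$ agents are $\eta$-typical.
\end{lemma}
\begin{proof}
\emph{(i) Most agents are expensive at some prices.}
By the minimax theorem, there is $y\ge0$ with $y(G)=n$ such that the costs $c_i=\min_{x\in F_i}y\cdot x$ sum to more than $(1-\sigma)n$.

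The average vectors of types with at least $\sigma n$ bundles belong to $F_i$. Weight each by its number of bundles. The weights total $n-O(\sigma n)$, and the weighted sum is at most $\one_G$. Hence $c_i\le1+O(\sigma)$. It follows that all but $O(\zeta n)\le\eta n$ agents have $c_i\ge1-\zeta$. Call these agents \emph{expensive}, and fix one of them, $j$.

\emph{(ii) Agent $j$ has $O(\zeta n)$ loose bundles.}
Suppose a loose type has $t\ge\sigma n$ bundles. Its small goods form a set $A$ with $u_j(A)\ge2\varepsilon t$. In the weighted sum from~(i), multiply the entries on $A$ by $1-\varepsilon/2$, and add the vector $\one_A/u_j(A)$ with weight $\varepsilon u_j(A)/2\ge\varepsilon^2t$. The added vector is in $F_j$ by~\eqref{eq:phi}, and the weighted sum is still at most $\one_G$. Therefore
\[
(1-\zeta)\big(n-O(\sigma n)+\varepsilon^2t\big)\le n,
\]
which gives $t=O(\zeta n)$.

\emph{(iii) The prices are nearly constant on three sets.}
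Let $P$ consist of $j$'s singles, $L$ of the better goods of her pairs, and $S$ of the other goods of her pairs and triples. Let $r$ be her number of triples. For $A\in\{P,L,S\}$, let $\lambda_A$ be the average $y$-price of the $\lceil\sigma n\rceil$ cheapest goods of $A$. Put $\lambda_A=1$ if $A$ has fewer goods. Adding uniform unit masses on these cheapest goods gives vectors in $F_j$, so
\[
\lambda_P,\quad\lambda_L+\lambda_S,\quad2\lambda_L,\quad3\lambda_S\quad\ge\quad1-\zeta .
\]
Let $\lambda=\min\{\frac12,\lambda_S+\zeta\}\in[\frac13,\frac12]$, and put
\[
\hat y=\one_P+(1-\lambda)\one_L+\lambda\one_S .
\]
Then $y_g\ge\hat y_g-\zeta$ for all but $O(\sigma n)$ of the at most $3n$ goods in $P\cup L\cup S$. Thus $\sum_g(\hat y_g-y_g)^+=O(\zeta n)$. By~(ii), $\hat y(G)=n-O(\zeta n)+(3\lambda-1)r$. Since $y(G)=n$, we conclude that
\[
\|y-\hat y\|_1=O(\zeta n),\qquad(3\lambda-1)r=O(\zeta n).
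\]

\emph{(iv) One of $j$'s proposals suits every expensive agent.}
If $\lambda\le\frac25$, take $j$'s third frame. Otherwise $r=O(\zeta n)$, and we take her half frame. The chosen proposal has enough members, and $y(Z)=O(\zeta n)$.

Suppose agent $i$ is not $\eta$-typical for it. We find a cheap vector in $F_i$.
\begin{itemize}
\item If (T1) fails, $\frac2{\eta n}\one_Z$ has cost $O(\zeta/\eta)$.
\item If (T2) fails for a set $A$ of goods, $\one_A/|A|$ has cost at most $\frac23+O(\zeta/\eta)$.
\item If (T3) fails for a set $A$, $2\cdot\one_A/|A|$ has cost at most $\frac45+O(\zeta/\eta)$.
\end{itemize}
In each case $i$ is not expensive. Since $j$ was any expensive agent, the lemma follows.
\end{proof}

\paragraph{The goal in both cases.}
Let $\Val_1,\dots,\Val_n$ be functions on valuations. A lottery \emph{realizes} them at the reported profile if it is $(\frac34-4\varepsilon)$-MMS ex post and its marginals satisfy, for every $i$,
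\begin{align}
v_i\cdot x_i&\ \ge\ \Val_i(v_i)-O(\kappa)\,b(v_i),\label{eq:lower}\\
w\cdot x_i&\ \le\ \Val_i(w)+O(\kappa)\,b(w)\qquad\text{for every valuation }w.\label{eq:upper}
\end{align}
Inequality~\eqref{eq:lower} protects a truthful agent. Inequality~\eqref{eq:upper} limits an agent with true valuation $w$ who reports $v_i$.

\section{Spare capacity: nearly uniform marginals}\label{sec:spare}
\begin{lemma}\label{lem:spare}
If the profile has spare capacity, some lottery realizes $\Val_i(w)=w(G)/n$.
\end{lemma}
\begin{proof}
\emph{(i) Draw fractional bundles independently.}
Call a type \emph{frequent} if it has at least $\sigma^5n$ bundles. With probability $1-\sigma^3$, agent $i$ chooses a uniformly random bundle among those of frequent types. She takes the average vector of its type, plus $\frac1n$ of every good in a bundle of an infrequent type. With probability $\sigma^3$, she instead draws from a finitely supported distribution on $F_i$ whose mean is her vector in the definition of spare capacity.

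Every draw has $\phi_i\ge\alpha$ and entries at most $1/(\sigma^5n)$. Each entry has mean $(1\pm O(\sigma))/n$. The expected total load on a good is at most
\[
(1-\sigma^3)(1+O(\sigma^5))+\sigma^3(1-\sigma)\le1-2\beta,\qquad\text{where }\beta=\sigma^4/4 .
\]

\emph{(ii) Remove overloaded goods.}
Multiply all draws by $1+\beta$, and discard every good whose load then exceeds $1$. The scaled mean load is at most $1-\beta$. Since $\sigma^{18}n\ge n^{1/10}$, Hoeffding's inequality shows that each good is discarded with probability at most $n^{-3}$, even conditional on one agent's draw.

Fix agent $i$'s draw $x$ and a level $s$. By Markov's inequality, the discarded goods carry more than a $\beta/2$ fraction of $x(\{g:u_i(g)\ge s\})$ with probability at most $2n^{-3}/\beta$. Otherwise the scaling compensates for the loss at this level. Integrating over $s$, the expected loss in $\phi_i$ is at most $2n^{-3}\phi_i(x)/\beta$.

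Apply Markov's inequality again and take a union bound over the agents. With probability at least $1-\frac1n$, every agent retains $\phi_i\ge(1-\varepsilon)\alpha$. Condition on this event and apply (F3). Discarding and conditioning change each marginal by $O(1/(\sigma^5n^2))$. Hence all marginals are $(1\pm O(\sigma))/n$, which gives~\eqref{eq:lower} and~\eqref{eq:upper}.
\end{proof}

\section{A common frame: the best of several random bundles}\label{sec:frame}
Fix a frame. In a third frame, put $L_i=L$ and $S_i=S$ for every agent. In a half frame, let $L_i$ be agent $i$'s $q$ best goods in $H$ under $v_i$, and put $S_i=H\setminus L_i$. Call a good \emph{standard} for $i$ if it lies in $P$, $L_i$, or $S_i$ and is worth at least $\alpha$, $\frac12-\varepsilon$, or $\frac14$ to her, respectively.

\paragraph{Typical agents.}
The next lemma shows that an agent with few cheap ways to be satisfied must value the frame as intended.

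\begin{lemma}\label{lem:typical}
Let $\beta\ge\eta$, and let agent $i$ be $\beta$-typical. All but $O(\beta n)$ goods of $P\cup H$ are standard for her. Moreover, she has $n$ disjoint bundles, each of value at least $1-\varepsilon$, that include
\begin{itemize}
\item $p-O(\beta n)$ singletons from $P$;
\item $q-O(\beta n)$ pairs with one good from $L_i$ and one from $S_i$;
\item $r-O(\beta n)$ triples from $S_i$.
\end{itemize}
\end{lemma}
\begin{proof}
Call a bundle of $\Pi_i$ \emph{clean} if its part in $Z$ is worth at most $\varepsilon$ and it contains no good counted in (T2) or (T3). All but $O(\beta n)$ bundles are clean. The part of a clean bundle in $P\cup H$ is worth at least $1-\varepsilon$.

A subset of this part with price below $1$ consists of at most one good of $H$ or, in a third frame, of two goods of $S$. It is therefore worth less than $\alpha$. Hence every clean bundle has price at least $1$.

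The total price is at most $n$, and a price above $1$ is at least $\frac43$. So all but $O(\beta n)$ bundles are clean and have price exactly $1$. They cover all but $O(\beta n)$ goods of $P\cup H$. Delete their goods in $Z$. Every good in them is worth more than $1-\varepsilon-\alpha=\frac14$, because removing it leaves a set of price below $1$. Their goods in $P$ are worth at least $1-\varepsilon$.

In a third frame, these bundles already have the three stated forms, and counting the goods of $P$, $L$, and $S$ gives their numbers. Each of their goods in $L$ is worth more than $1-\varepsilon-\alpha/2>\frac12$.

In a half frame, these bundles are singletons from $P$ and pairs from $H$. Rematch the goods in the pairs, placing the $t$-th best with the $t$-th worst. This does not decrease the least value of a pair, so each good in the better half is worth at least $\frac12-\varepsilon$. Only $O(\beta n)$ goods of $H$ are missing. The better half therefore differs from $L_i$ in $O(\beta n)$ goods, and both claims follow.
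\end{proof}

\paragraph{The offer.}
We first describe an ideal offer, ignoring conflicts between agents. All draws are independent, and a good drawn twice is counted twice. Agent $i$'s \emph{basic bundle} is as follows.
\begin{itemize}
\item With probability $p/n_0$, it is a uniform good of $P$.
\item With probability $q/n_0$, it is a uniform good of $L_i$ together with a uniform good of $S_j$, for a uniformly random agent $j\ne i$.
\item With probability $r/n_0$, it consists of three uniform goods of $S$.
\end{itemize}
Pad $H$, and in a third frame also $S$, with worthless blanks to size $3n$. The agent is also shown $M$ \emph{cheap bundles}, each a uniform draw from the padded $H$. In a third frame she is shown $M$ more, each consisting of two uniform draws from the padded $S$.

Her \emph{choice} is the best of all these bundles under $v_i$. In addition, she receives a $\frac2{\kappa n}$ fraction of every good in $Z$.

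Let $\Val_i(w)$ be her expected value from this offer when she has valuation $w$ and reports it. The offer has four properties.
\begin{itemize}
\item[(O1)] $\Val_i$ depends only on the frame and $v_{-i}$. No other report gives an agent with valuation $w$ more than $\Val_i(w)$. Indeed, her report affects only her choice and $L_i$, and a uniform good among her true top $q$ stochastically dominates a uniform good from any other $q$ goods of $H$.
\item[(O2)] $w(G)/n\le\Val_i(w)\le(3+2/\kappa)\,b(w)$. For the lower bound, $w(L_i)+w(S_j)\ge w(H)$, so the basic bundle has expected value at least $w(P\cup H)/n_0$.
\item[(O3)] Each good appears in the basic bundle with probability $O(1/n)$, and in some offered bundle with probability $O(M/n)$. The probability that an offered bundle repeats a good is also $O(M/n)$.
\item[(O4)] If $u_i(Z)\le\kappa n$, her choice has $v_i$-value at least $\alpha\mu_{v_i}$ with probability $1-O(\kappa)$.
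\end{itemize}
To prove (O4), suppose first that she is $\kappa$-typical. By Lemma~\ref{lem:typical} and (O3), her basic bundle consists of standard goods with probability $1-O(\kappa)$, and then it is worth at least $\alpha$. Otherwise (T2) or (T3) fails for $\beta=\kappa$. Then each of $M$ independent cheap bundles is worth at least $\alpha$ with probability at least $\kappa^2/9$, and $(1-\kappa^2/9)^M\le\kappa$.

We also need an elementary fact about matchings.

\begin{lemma}\label{lem:matching}
Let $0<\theta\le\frac13$. Suppose a bipartite graph has $N$ vertices on each side, and every vertex has at most $\theta N$ non-neighbors on the other side. Then some random perfect matching contains each edge with probability at least $(1-\theta)/N$.
\end{lemma}
\begin{proof}
Put weight $(1-\theta)/N$ on every edge. Each vertex still needs weight between $\theta$ and $2\theta$, and the total need is equal on the two sides. A left set of more than $\theta N$ vertices is adjacent to the entire right side. Any other nonempty left set has need at most $2\theta^2N$, whereas its neighbors have need at least $\theta(1-\theta)N\ge2\theta^2N$. The weighted Hall condition therefore completes the weights to a fractional perfect matching. Apply Birkhoff's theorem.
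\end{proof}

\begin{lemma}\label{lem:frame}
If at most $2\eta n$ agents are not $\eta$-typical for the frame, some lottery realizes the functions $\Val_i$ of the offer.
\end{lemma}

\paragraph{Roadmap of the construction.}
We serve three groups in order. The parameter $\gamma\le\kappa^4$ is chosen in Step 1.
\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.22\linewidth}p{0.14\linewidth}p{0.54\linewidth}}
\toprule
Group&Size&Treatment\\\midrule
A random pool of ordinary agents&$O(\gamma n)$&They are served through (F1) and absorb the irregular goods. Each agent is rarely in the pool.\\
Special agents&$O(\gamma^2n)$&They receive their choices, conditioned on a likely event.\\
Other ordinary agents&The rest&They receive standard goods, distributed almost like their basic bundles.\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Step 1: choose a scale and clean the frame.}
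Let $\Delta=n^{-2}\sum_{i,j}|L_i\setminus L_j|$. This is zero in a third frame. Among the five numbers $\kappa^{16^t}$, $0\le t\le4$, choose $\rho$ so that each of $p,q,r,\Delta$ is either at least $\rho n$ or at most $\rho^{16}n$. Each of these four quantities excludes at most one choice. Put $\gamma=\rho^4$, and note that $\eta\le\rho^{16}=\gamma^4$. There are two cases.
\begin{itemize}
\item \emph{Aligned case: $\Delta\le\gamma^4n$.} Choose $j_0$ with $\frac1n\sum_i|L_i\setminus L_{j_0}|\le\Delta$, and write $L=L_{j_0}$ and $S=S_{j_0}$. The \emph{classes} are $P,L,S$. The \emph{shapes} are $P$, $LS$, and $SSS$, with counts $p,q,r$. An agent is \emph{ordinary} if she is $\eta$-typical and $|L_i\setminus L|\le\gamma^2n$. We also regard the goods of $L_i\triangle L$ as nonstandard for her.
\item \emph{Mixed case: $\Delta\ge\rho n$.} The frame is a half frame, and $q\ge\rho n$. The classes are $P,H$. The shapes are $P$ and $HH$, with counts $p,q$. An agent is ordinary if she is $\eta$-typical.
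\end{itemize}
Each letter of a shape is a \emph{place}, to be filled by a good of that class. The agents who are not ordinary are \emph{special}. There are $O(\gamma^2n)$ of them.

By Lemma~\ref{lem:typical}, each ordinary agent has $O(\gamma^2n)$ nonstandard goods in $P\cup H$. Let $Y$ contain the goods of $P\cup H$ that are nonstandard for more than $\gamma n$ ordinary agents. Then $|Y|=O(\gamma n)$. Remove $Y$ from the classes.

For each shape whose count is at least $\rho n$, \emph{reserve} that count minus $h$ copies of the shape. Here $h=O(\gamma n)$ is a positive integer, large enough that every ordinary agent has at least the reserved number of bundles of that shape, avoiding $Y$, among her bundles from Lemma~\ref{lem:typical}. Reserve no copies of the other shapes. The total number of reserved copies is $n-R$, where $1\le R=O(\gamma n)$.

\paragraph{Step 2: serve a pool of $R$ ordinary agents.}
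For a class $C$, let $n_C$ be $|C|$ minus the number of reserved places for $C$. Thus $n_C=O(\gamma n)$. Put $n_Y=|Y|$ and $n_Z=\min\{|Z|,R/\varepsilon\}$.

\emph{(i) Any $R$ ordinary agents can be served.}
Each pool agent deletes from her $n$ bundles the reserved number of each shape. Her remaining $R$ bundles contain at most $n_C$ goods from each class $C$. Lower her values to a valuation $u_i'\le u_i$ under which these bundles are each worth exactly $1-\varepsilon$ and all other goods are worthless. Then $u_i'(G)\le R$. So every good of $Z$ outside her best $n_Z$ has $u_i'$-value at most $\varepsilon$. Let $D_i$ be the total $u_i'$-value of these goods.

Form a virtual instance for the pool. For each class $C$, and also for $C=Y$ and $C=Z$, create $n_C$ virtual goods. Agent $i$ values the $t$-th of them at her $t$-th largest $u_i'$-value in $C$. Add $R/\varepsilon^2$ identical \emph{grains} of total value $D_i$ to agent $i$.

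Her virtual MMS is at least $1-2\varepsilon$. To see this, take her $R$ bundles and replace the goods counted in $D_i$ by grains. Rounding down loses at most one grain per bundle, worth at most $\varepsilon^2$. Apply (F1), allocating all virtual goods, and let $s_i$ be her fraction of the grains.

Within each set $C$, let the owners of the virtual goods pick real goods in the order $t=1,2,\dots$, each taking her best remaining one under $u_i'$. Every pick is worth at least the corresponding virtual good. Agent $i$ also receives a $(1-\varepsilon)s_i$ fraction of each unpicked good of $Z$. Only $n_Z$ goods of $Z$ were picked, so the unpicked ones have total $u_i'$-value at least $D_i$, even with values capped at $\varepsilon$. By~\eqref{eq:phi}, her fractional bundle satisfies
\[
\phi_i\ \ge\ (1-\varepsilon)\cdot\tfrac34(1-2\varepsilon)-\varepsilon\ \ge\ \tfrac34-4\varepsilon .
\]
The goods left in each class now equal its reserved places in number.

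\emph{(ii) The pool can be randomized evenly.}
Fix one such outcome for each possible pool. Let $Q=O(\gamma n)$ be a positive upper bound on the number of picked goods. Define agent $i$'s \emph{exposure} as
\[
\frac{\one[i\text{ is in the pool}]}R+\frac{\text{number of goods she picks}}Q+s_i,
\]
where $s_i=0$ outside the pool. The exposures sum to at most $3$.

Given any probability weights on the agents, take as the pool the $R$ ordinary agents of least weight. Each has weight at most $2/n$, so the weighted exposure is at most $6/n$. By the minimax theorem, some distribution over pools gives every agent expected exposure at most $6/n$. Draw the pool from this distribution. For every $i$,
\begin{equation}\label{eq:pool}
\Pr[i\text{ is in the pool}]=O(\gamma),\qquad
\E[\text{number of her picks}]=O(\gamma),\qquad
\E[s_i]\le\frac6n .
\end{equation}

\paragraph{Step 3: serve the special agents.}
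Every agent who is not $\eta$-typical receives a $\frac2{\kappa n}$ fraction of each unpicked good of $Z$. These fractions total at most $4\eta/\kappa\le\varepsilon$, so they fit beside the pool's fractions. If $u_i(Z)>\kappa n$, this alone gives $\phi_i\ge2-O(\gamma/\kappa)-1\ge\alpha$ by~\eqref{eq:phi}.

Now process the special agents one at a time. Each receives her choice from a fresh offer, conditioned on the following requirements.
\begin{enumerate}
\item[(a)] Its goods are distinct and are still available in the classes.
\item[(b)] In the aligned case, its shape is not $LL$, and it is not $SSS$ unless that shape was reserved.
\item[(c)] If $u_i(Z)\le\kappa n$, its $v_i$-value is at least $\alpha\mu_{v_i}$.
\end{enumerate}
She uses up one reserved copy whose shape contains the shape of her bundle. For each unused place in that copy, discard one good of the corresponding class.

By (a) and (b), a suitable shape was reserved, with one exception: her bundle may have shape $SS$ when $LS$ was reserved but $SSS$ was not. In that case, first replace two copies of $LS$ by one $SS$ and one $LL$. The copies never run out, since every reserved shape has $\Omega(\rho n)$ copies and there are $O(\gamma^2n)$ special agents.

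Throughout this process, only $O(\gamma n)$ goods of $P\cup H$ are unavailable. By (O3), requirement (a) fails with probability $O(M\gamma)=O(\kappa)$. Requirement (b) fails with probability $O(\gamma)$: shape $LL$ requires the second basic good to lie in $L\setminus L_j$, and an unreserved $SSS$ has $r\le\gamma^4n$. Requirement (c) fails with probability $O(\kappa)$ by (O4). Hence each special agent's bundle is within total variation distance $O(\kappa)$ of her ideal choice.

\paragraph{Step 4: serve the other ordinary agents in the aligned case.}
The remaining copies and the remaining agents are equal in number. Match them uniformly at random. An agent receives the shapes $P$, $LS$, and $SSS$ with probabilities within $O(\gamma)$ of $p/n_0$, $q/n_0$, and $r/n_0$. She receives $LL$ with probability $O(\gamma)$.

Each class has as many remaining goods as remaining places, and this number is either zero or at least $\rho n/2$. Join a place to a good if the good is standard for the place's owner. Every place and every good has $O(\gamma n)$ non-neighbors, the latter because $Y$ was removed. Fill the places using Lemma~\ref{lem:matching} with $\theta=O(\gamma/\rho)$.

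Every agent receives standard goods in one of the shapes $P,LS,SSS,LL$, so she receives value at least $\alpha$. Each of her goods is within total variation distance $O(\gamma/\rho)$ of a uniform good in its original class.

We have $|L_i\setminus L|\le\gamma^2n$, and $|L_j\setminus L|$ is $O(\gamma^4n)$ on average over $j$. Her marginal vector in this step is therefore within $\ell_1$-distance $O(\rho)$ of the expected basic bundle.

\paragraph{Step 5: serve the other ordinary agents in the mixed case.}
Assign the copies at random and fill the $P$-places as in Step 4. Let $A$ be the set of agents holding shape $HH$, so $|A|=q-O(\gamma n)$. Let $f_g$ be the fraction of all agents $j$ with $g\in L_j$.

By Hoeffding's inequality for sampling without replacement, with probability at least $1-\gamma$,
\begin{equation}\label{eq:holders}
|\{i\in A:g\in L_i\}|\ \le\ f_gq+O(\gamma n)\qquad\text{for all }g\in H.
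\end{equation}
Condition the assignment of copies on this event.

\emph{(i) The first good.}
Agent $i\in A$ spreads one unit of mass over the remaining standard goods of $L_i$, in proportion to $1-\rho f_g$. The quantity $|L_i\setminus L_j|$ is a metric on sets of size $q$. The triangle inequality gives
\[
\sum_{g\in L_i}(1-f_g)=\frac1n\sum_j|L_i\setminus L_j|\ \ge\ \frac\Delta2\ \ge\ \frac{\rho n}2 .
\]
Her normalizing constant is therefore at most $q$ and at least
\[
(1-\rho)q+\frac{\rho^2n}2-O(\gamma n)\ \ge\ (1-\rho)q+\frac{\rho^2n}3 .
\]
Since $f(1-\rho f)\le1-\rho$ for $f\in[0,1]$, inequality~\eqref{eq:holders} bounds the total mass on a good $g$ by
\[
\frac{(1-\rho f_g)(f_gq+O(\gamma n))}{(1-\rho)q+\rho^2n/3}\ \le\ \min\{1,\ f_g+O(\rho)\}.
\]
Round this fractional matching while preserving its marginals. Each agent in $A$ receives a good worth at least $\frac12-\varepsilon$. It is within total variation distance $O(\rho)$ of a uniform good of $L_i$.

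\emph{(ii) The second good.}
Exactly $|A|$ goods of the class $H$ remain. Match them to $A$ along standard pairs by Lemma~\ref{lem:matching}. Every agent in $A$ now has value at least $\alpha$.

An available good $g$ survives part~(i) with probability at least $1-f_g-O(\rho)$. So, for all but $O(\gamma n)$ goods $g\in H$, it becomes agent $i$'s second good with probability at least $(1-f_g-O(\rho))/q$. The numbers $(1-f_g)/q$ form the distribution of a uniform good of $S_j$ for a uniform agent $j$. Excluding $j=i$ changes this distribution by $O(1/n)$. As in Step 4, her marginal vector is within $\ell_1$-distance $O(\rho)$ of the expected basic bundle.

\paragraph{Step 6: verify the guarantees.}
Round the fractions of $Z$ by (F3). Steps 2--5 and~\eqref{eq:working} show that every outcome is $(\frac34-4\varepsilon)$-MMS. An $\ell_1$-error of $O(\kappa)$ in a marginal vector changes its $w$-value by $O(\kappa)\,b(w)$.

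Consider first an agent who is not $\eta$-typical. She is special. Her marginals differ from the ideal offer by $O(\kappa)$ on $P\cup H$, and by at most $2n_Z/(\kappa n)=O(\kappa)$ on $Z$. This gives~\eqref{eq:lower}, and (O1) gives~\eqref{eq:upper}.

An $\eta$-typical agent does not receive the ideal share of $Z$. By (T1) and~\eqref{eq:working}, that share is worth at most $(2\eta/\kappa)\,b(v_i)$ to her. Omitting it cannot violate~\eqref{eq:upper}. This settles the remaining special agents.

Finally, consider an ordinary agent. By~\eqref{eq:pool} and Steps 4--5, her marginal vector is the sum of three terms: the expected basic bundle, an error of $\ell_1$-norm $O(\kappa)$, and a nonnegative vector bounded by $\frac6n\one_Z\le\frac2{\kappa n}\one_Z$. With (O1), this proves~\eqref{eq:upper}.

For~\eqref{eq:lower}, it remains to compare her basic bundle with her ideal choice. With probability $1-O(M\eta)$, her basic bundle is standard in the sense of Lemma~\ref{lem:typical} and no cheap bundle contains a good counted in (T2) or (T3). The basic bundle then has $u_i$-value at least $\alpha$, while every cheap bundle has $u_i$-value below $\alpha$. No value in these cheap bundles was truncated, so the basic bundle is also a best bundle under $v_i$. Thus the ideal choice adds only $O(M\eta)\,b(v_i)$ in expectation. This proves~\eqref{eq:lower} and Lemma~\ref{lem:frame}.\hfill$\square$

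\section{The mechanism: proof of Theorem~\ref{thm:additive}}\label{sec:mechanism}
It remains to choose between the lotteries so that a single report rarely affects the choice. Draw $\tau$ uniformly from $[\eta n,2\eta n]$, and sample $k=\lceil\sqrt n\rceil$ agents independently and uniformly. List their proposed frames in order.
\begin{enumerate}
\item If some listed frame has at most $\tau$ agents who are not $\eta$-typical, use Lemma~\ref{lem:frame} for the first such frame.
\item Otherwise, if the profile has spare capacity, use Lemma~\ref{lem:spare}.
\item Otherwise, use any $\frac34$-MMS allocation.
\end{enumerate}
Every outcome is $(\frac34-4\varepsilon)$-MMS. By Lemma~\ref{lem:dichotomy}, the third branch has probability at most $2^{-k}$ at every profile. In the first two branches, \eqref{eq:lower} and (O2) give a truthful agent at least $v_i(G)/n-O(\kappa)\,b(v_i)$. This proves the proportionality bound.

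For the incentive bound, run the mechanism with the same $\tau$ and the same sample on $(v_i,v_{-i})$ and on $(v_i',v_{-i})$. Unless $i$ is sampled, both runs list the same frames. Her report changes the number of atypical agents for each frame by at most one. It therefore changes each test with probability at most $1/(\eta n)$. Except with probability
\[
\frac kn+\frac{2k}{\eta n}+2\cdot2^{-k}\ \le\ \kappa^2,
\]
the two runs select the same frame or both use the second branch.

In that event they realize the same function $\Val_i$. Apply~\eqref{eq:lower} to the truthful run, and apply~\eqref{eq:upper} with $w=v_i$ to the other run. Her gain is $O(\kappa)\,b(v_i)$.

In the exceptional event, the first two branches give the misreport at most $O(1/\kappa)\,b(v_i)$, by~\eqref{eq:upper} and (O2). The third gives at most $v_i(G)\le n\,b(v_i)$. Her total expected gain is at most
\[
\big(O(\kappa)+\kappa^2\cdot O(1/\kappa)+n2^{-k}\big)\,b(v_i)\ \le\ \varepsilon^2b(v_i).
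\]
This proves Theorem~\ref{thm:additive}, and with it Theorem~\ref{thm:main}.\hfill$\square$

\section{\texorpdfstring{$n\ge3$}{n >= 3}: an upper bound of \texorpdfstring{$\frac12$}{1/2} MMS for ordinal marginals}\label{sec:ordinal}
We prove Proposition~\ref{prop:ordinal}. Suppose a mechanism with ordinal marginals guarantees $a$-MMS for some $a>\frac12$. Let all agents rank $2n$ goods in the same strict order. The marginals are now fixed. Some agent $i$ receives fewer than one of the top $n-1$ goods in expectation, so with positive probability she receives none of them.

Let agent $i$ value each of these goods at $n+1$ and each other good at $1$. Her MMS is $n+1$. Let every other agent value each good at $1$, so that her MMS is $2$.

Each other agent needs two goods, which leaves at most two for $i$. With positive probability, $i$ therefore receives value at most $2\le\frac{n+1}2<a(n+1)$. The inequalities $1<2a$ and $2<a(n+1)$ are strict. They survive a small perturbation that makes all valuations respect the common strict order, and this gives the contradiction.\hfill$\square$

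\section*{AI disclosure}
The results and the text of this article were produced by Claude, an AI model, starting from~\cite{BF}. The proofs have not been checked by a human referee or by a proof assistant.

\end{document}
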